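# Multi-Instance Dimensionality Reduction in Quasi-Polynomial Time for Dependent Bags of Log-Concave Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a projection that preserves bag labels can be computed with a guarantee on the prediction error. Suppose that an instance in $\mathbb R^D$ is positive when it lies in one of $k$ unknown halfspaces, and that a bag of at most $r$ instances is labeled, without noise, by the standard multi-instance (MI) rule. The instances share an unknown log-concave distribution, and their dependence within a bag is arbitrary. We give an algorithm with time and sample complexity $\exp(O(\log^{10}(Dkr/\epsilon)))$. It returns a matrix with $O(k\log^2(kr/\epsilon))$ orthonormal columns and a classifier of the projected bags with error at most $\epsilon$. If the features are standardized and the normalized weight vectors have bounded $\ell_1$ norm, the number of nonzero rows is also bounded independently of $D$. Bags of size one give a quasi-polynomial algorithm for learning intersections of polynomially many halfspaces under every log-concave distribution. The main step lists, up to a small error, all directions in which the negative instances are bounded above. It combines a semidefinite relaxation with a Gaussian width estimate.

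## 1 Introduction

In MI learning (Dietterich, Lathrop, & Lozano-Pérez, 1997), the learner sees labels only for groups of instances, called bags. A bag is positive exactly when one of its instances is positive. The instances may be the conformations of one molecule or the patches of one image, so they are usually both high-dimensional and strongly dependent. MI dimensionality reduction looks for a few linear features from which the bag label can still be predicted.

**1.1 Related Work on MI Learning.** Sun, Ng, and Zhou (2010) proposed to learn a sparse projection with orthonormal columns by minimizing a penalized logistic fitting term. Zhu, Liao, and Ng (2018) treated both requirements in an augmented Lagrangian method and proved that, if the iterates are bounded, their cluster points are stationary. The objective is nonconvex, so this does not bound the prediction error.

Efficient learners are known when the instances in a bag are independent (Auer, Long, & Srinivasan, 1997; Blum & Kalai, 1998). With arbitrary dependence, the sample complexity grows only logarithmically in the bag size (Sabato & Tishby, 2012), but computation is the obstacle. Distribution-free MI learning of rectangles is as hard as learning DNF formulas (Auer et al., 1997). Goel and Klivans (2019) allow dependent bags for halfspaces with a margin and for certain networks.

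With $k$ halfspaces, bags of size one already pose the problem of learning an intersection of halfspaces. This is cryptographically hard without distributional assumptions (Klivans & Sherstov, 2009). Under the Gaussian distribution it can be done in time $D^{O(\log k/\epsilon^2)}$ (Klivans, O'Donnell, & Servedio, 2008). Gaussian learning from one-sided information is studied by Diakonikolas, Ren, and Zarifis (2024) and by Diakonikolas, Iakovidis, Kane, and Ma (2026). The latter obtain the dependence $D^{\Theta(\log(k/\epsilon))}$ on the ambient dimension for intersections.

Much less is known for general log-concave distributions. For hyperplanes through the mean, Klivans, Long, and Tang (2009) learn two halfspaces in polynomial time, and Vempala (2010) learns $k$ in time exponential in the rank of their normals. Kane, Klivans, and Meka (2013) and Diakonikolas, Kane, and Ma (2026) tolerate noise but treat the number of relevant directions as fixed. Patel and Vempala (2026) obtain subexponential time for polyhedra with a margin. To our knowledge, no quasi-polynomial bound was known under general log-concave distributions when $k$ is polynomial in $D$, even for bags of size one.

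**1.2 Motivation.** The purpose of a sparse orthogonal projection is to retain the label. We ask whether a projection that provably does so can be found without assuming independence, a margin, Gaussian instances, or a bounded number of relevant directions. We show that it can, in quasi-polynomial time, for log-concave instances and noiseless labels.

Whatever the dependence in the bags, an instance from a negative bag lies outside every target halfspace. Each target normal is therefore a direction in which the negative instances are bounded above. Our main observation is that all such directions can be listed. For a solution of a moment relaxation, consider the set of means of all its low-degree reweightings. Log-concavity forces this set to have small Gaussian width, and small width forces it to contain a nearly unit vector. An eigenvalue computation then finds one.

Several ingredients are borrowed. Moment relaxations are due to Lasserre (2001), among others. Rounding by reweighting comes from Barak, Kelner, and Steurer (2014) and Barak, Kothari, and Steurer (2017), and such relaxations were used for list decoding by Karmalkar, Klivans, and Kothari (2019). The comparison of log-concave and Gaussian widths is due to Eldan and Lehec (2014) in one direction, and to Bizeul and Klartag (2025) in the direction needed here. We include a proof of the version we use. Refinement in a band follows Balcan and Long (2013), and the final greedy selection follows Blumer, Ehrenfeucht, Haussler, and Warmuth (1989).

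Section 2 states the problem, the algorithms, and the two theorems. Section 3 gives consequences and examples, and section 4 concludes. The proofs are in appendixes A and B.

## 2 Dimensionality Reduction

Throughout, $D\ge2$, $\|\cdot\|$ is the Euclidean or operator norm, and $G$ is a standard Gaussian vector. The letters $C,c$ denote positive universal constants. Running time counts real arithmetic operations and random draws, and a symmetric eigendecomposition is charged cubic cost.

**2.1 The Learning Problem.** The learner draws independent copies of a labeled bag $(X,y)$, where $X=(x_1,x_2,\dots)$ has between 1 and $r$ instances in $\mathbb R^D$. We make three assumptions.

- **(A1)** There are halfspaces $H_l=\{x:w_l^Tx>t_l\}$, $1\le l\le k$, with $w_l\neq0$, such that $y=1$ if and only if $X$ meets $H_1\cup\dots\cup H_k$.
- **(A2)** There is a probability measure $\mu$ with a log-concave density such that $\mathbb E\,\#\{j:x_j\in S\}\le r\mu(S)$ for every Borel set $S$.
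- **(A3)** The learner can draw independent points from $\mu$.

The principal case is that, given the bag size, every instance has the same unknown log-concave law $\mu$. Then A2 holds, and A3 is met by taking the first instance of a fresh bag. The linear instance score of Zhu et al. (2018), read as a threshold rule, corresponds to $k=1$.

For sparsity we use one optional assumption, with a known $B\ge1$.

- **(A4)** Every feature has variance one under $\mu$, and $\|w_l\|_1\le B\,\mathrm{sd}_\mu(w_l^Tx)$ for all $l$.

For example, if each $w_l$ has at most $s$ nonzero entries and the correlation matrix has least eigenvalue $\lambda$, one may take $B=\sqrt{s/\lambda}$.

We seek $A\in\mathbb R^{D\times d}$ with $A^TA=I_d$ and a function $g:\mathbb R^d\to\{0,1\}$ that make
$$\mathrm{err}(A,g)=\Pr\Big(\max_jg(A^Tx_j)\ne y\Big)$$
small.

**2.2 Our Algorithm.** Define the measure of negative instances by
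$$\nu_0(S)=\frac1r\,\mathbb E\big[\mathbf 1\{y=0\}\,\#\{j:x_j\in S\}\big].$$
By A1 and A2,
$$\nu_0\le\mu,\qquad \nu_0(H_l)=0\quad(1\le l\le k).\tag{2.1}$$
To sample from $\nu_0(\cdot\mid P)$, draw a bag and a uniform index $j\le r$. Accept $x_j$ if it exists, lies in $P$, and belongs to a negative bag. Each trial succeeds with probability $\nu_0(P)$. We sample from $\mu(\cdot\mid P)$ by rejection as well.

For $\epsilon\in(0,1/2)$, set
$$K=\lceil k\ln(4/\epsilon)\rceil,\quad \eta=\Big(\frac{\epsilon}{16Kr}\Big)^2,\quad \eta_1=\frac{\epsilon}{8K},\quad J=\lceil\log_2(1/\eta)\rceil,$$
$$L=3\ln(e/\eta),\quad\theta=\frac1{100L},\quad\zeta=\frac1{60kJ}.$$
The algorithm grows a tree. A node is a pair $(P,U)$, where $P$ is a convex region that is still undecided and $U$ is a region already declared positive.

> **Algorithm 1.**
>
> **Step 0.** Start with the root $(\mathbb R^D,\emptyset)$. Apply steps 1 to 3, with fresh data, to every node of depth less than $J$. A node that needs $n$ points in all is left without children if rejection sampling takes more than $n/(\eta\zeta)$ trials.
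>
> **Step 1.** Compute the empirical mean $\hat b$ and covariance $\hat\Sigma$ of $\lceil CD^2/\zeta\rceil$ points from $\mu(\cdot\mid P)$. Put $z(x)=\hat\Sigma^{-1/2}(x-\hat b)$.
>
> **Step 2.** Run algorithm 2 with parameters $(q,L,\theta,\zeta)$, where $q=\eta$, on the images under $z$ of points from $\nu_0(\cdot\mid P)$. Under A4, replace each returned vector by the sparse approximation described in appendix A.
>
> **Step 3.** For each resulting $v$ and each $b\in\frac1{50}\mathbb Z$ with $|b|\le L+1$, create the child
> $$P'=P\cap\{|v^Tz-b|\le\tfrac1{20}\},\qquad U'=U\cup\big(P\cap\{v^Tz-b>\tfrac1{20}\}\big).$$
>
> **Step 4.** Let $\mathcal C$ consist of $U$ and $U\cup P$ for all nodes. Draw $\lceil CK\ln(2|\mathcal C|)/\eta_1^2\rceil$ fresh bags. Discard $S\in\mathcal C$ if the negative bags meeting $S$ form more than a fraction $2\eta_1$ of this sample. Then, $K$ times, select a remaining set that meets the most positive bags not met by earlier selections.
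>
> **Step 5.** Let the columns of $A$ be an orthonormal basis for the span of the linear forms defining the selected sets. Let $g(A^Tx)$ be the indicator of their union.

**Theorem 1.** *Assume A1 to A3. Given $k$, $r$, and $\epsilon\in(0,1/2)$, algorithm 1 uses time and samples at most*
$$\exp\big(O(\log^{10}(Dkr/\epsilon))\big).$$
*It returns $A$ and $g$ with $A^TA=I_d$ and $d=O(k\log(1/\epsilon)\log(kr/\epsilon))$. With probability at least $9/10$, $\mathrm{err}(A,g)\le\epsilon$.*

*If A4 also holds, the same conclusions hold with a matrix $A$ that has at most $B^2(kr/\epsilon)^{O(1)}$ nonzero rows.*

The proof is in appendix A. Repetition and validation raise the success probability in the usual way.

**2.3 The List Algorithm.** Call a distribution *nearly isotropic* if its mean has norm at most 1 and its covariance lies between $I/2$ and $2I$. In this subsection $q,\theta,\zeta\in(0,1)$ and $L\ge1$ are arbitrary. Set
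$$R=C_0\ln D\,\big(L+\sqrt{\ln D}\,\ln(e/q)\big),\qquad\delta=\theta^2/16,$$
$$m=\lceil C_2R^2/\delta^2\rceil,\quad n=(D+1)^m,\quad n_1=\lceil e^{C_1R^2/\delta}\rceil,\quad N=\lceil C_3n^4/\zeta\rceil.$$
The universal constants $C_0,\dots,C_3$ are chosen sufficiently large, in this order. In particular $n_1\le n$.

Given points $x_1,\dots,x_N$ and a finite list $\mathcal L$ of vectors, we look for a linear functional $\tilde{\mathbb E}$ on the polynomials in $w\in\mathbb R^D$ of degree at most $2m+2$ such that
$$\begin{aligned}
&\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}\|w\|^{2m}\ge(1-\delta)^{2m},\qquad\tilde{\mathbb E}p^2\ge0\quad(\deg p\le m+1),\\
&\tilde{\mathbb E}[fp^2]\ge0\quad(\deg p\le m)
\end{aligned}\tag{2.2}$$
for each of the polynomials
$$f=1-\|w\|^2,\qquad f=L-x_i^Tw\ \ (i\le N),\qquad f=1-7\delta-v^Tw\ \ (v\in\mathcal L).$$
This is a semidefinite feasibility problem.

Let $\mathcal H$ be the space of polynomials of degree at most $m$ with inner product $\tilde{\mathbb E}[pp']$, modulo the elements of norm zero. For $x\in\mathbb R^D$, define a symmetric operator on $\mathcal H$ by
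$$\langle p,T_xp'\rangle=\tilde{\mathbb E}[(x^Tw)pp'].$$
It is well defined by the Cauchy–Schwarz inequality in degree $m+1$.

> **Algorithm 2.**
>
> **Step 0.** Draw $x_1,\dots,x_N$ from $\nu$ and set $\mathcal L=\emptyset$.
>
> **Step 1.** Run the ellipsoid method on system 2.2 for the $N^{O(1)}$ iterations specified by lemma 4. If it finds no solution, return $\mathcal L$.
>
> **Step 2.** Draw $G$. Take a unit eigenvector $p$ of $T_G$ whose eigenvalue has the largest absolute value, and put $v(G)=\tilde{\mathbb E}[wp^2]$. Repeat until $\|v(G)\|>1-3\delta$. If $\lceil(5/\delta)^{4m}\ln(3n/\zeta)\rceil$ trials fail, return $\mathcal L$.
>
> **Step 3.** Add $v(G)$ to $\mathcal L$. If $|\mathcal L|=n_1$, return $\mathcal L$. Otherwise go to step 1.

**Theorem 2.** *On every input, algorithm 2 runs in time $(D/\theta)^{O(R^2/\theta^4)}\zeta^{-O(1)}$ and returns at most $\exp(O(R^2/\theta^2))$ vectors.*

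*Suppose that $\nu$ is a probability measure with $\nu\le\mu/q$ for some nearly isotropic log-concave probability measure $\mu$. Then, with probability at least $1-\zeta$, every unit vector $u$ with $\nu(u^Tx\le L)=1$ is within distance $\theta$ of a returned vector.*

The proof is in appendix B. The algorithm does not know $\mu$, and it does not know how many halfspaces there are.

## 3 Consequences and Examples

**3.1 Bags of Size One.** Taking $r=1$ and exchanging the two labels gives a result on ordinary supervised learning.

**Corollary 1.** *Let $\mu$ be any unknown distribution on $\mathbb R^D$ with a log-concave density. From noiseless labeled examples drawn from $\mu$, an intersection of $k$ halfspaces can be learned to error $\epsilon$, with probability at least $9/10$, in time $\exp(O(\log^{10}(Dk/\epsilon)))$.*

No margin or general position is assumed, and the hyperplanes need not pass through the mean. The output need not itself be an intersection of halfspaces. The corollary covers, for example, the uniform distribution on an arbitrary convex body.

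**3.2 Dependent Bags.** The overlapping patches of a stationary log-concave image have a common log-concave marginal, so they satisfy A2 and A3. The joint law of a bag need not be log-concave, however. Its instances may be deterministic functions of one another, and their coupling may depend on the target halfspaces.

Because A2 is only an upper bound, the instance law may also be a truncation or a reweighting of an available reference $\mu$. A density ratio of at most $\kappa$ multiplies $r$ by $\kappa$, which enters the exponent only through $\log\kappa$.

## 4 Conclusion

For noiseless bag labels generated by a union of halfspaces, and for log-concave instances, an accurate orthonormal projection can be computed in quasi-polynomial time under arbitrary dependence within bags. Under an $\ell_1$ condition the projection is also exactly sparse in its rows.

The result concerns what is computationally possible. The exponent 10 is not optimized, the sample size is quasi-polynomial, and we report no experiments. The algorithm does not minimize the objective of Zhu et al. (2018), and its guarantee is for bag labels rather than instance labels. Label noise and general mixtures of log-concave distributions are left open.

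## Appendix A: Analysis of Algorithm 1

Log-concavity is preserved by affine maps and by conditioning on convex sets. We use two facts about a real log-concave variable $Z$ with standard deviation $\sigma>0$ (Lovász & Vempala, 2007).

- **(F1)** $\Pr(|Z-\mathbb EZ|>s\sigma)\le e^{1-s}$ for all $s\ge0$.
- **(F2)** The density of $Z$ is at most $1/\sigma$.

Fix one target halfspace $H=\{w^Tx>t\}$. Call a node $(P,U)$ of depth $j$ *good* if
$$\mu(P)\le2^{-j},\qquad\mu(U\setminus H)\le j\eta,\qquad\mu\big(H\setminus(U\cup P)\big)\le j\eta.$$
Call it *open* if $\nu_0(P)>\eta$ and $\mu(P\cap H)>\eta$. The root is good. A good open node has $2^{-j}>\eta$, so its depth is less than $J$.

**Lemma 1.** *A good open node has a good child with conditional probability at least $1-3\zeta$.*

**Proof of Lemma 1.** Each rejection trial succeeds with probability greater than $\eta$. By Markov's inequality, the budget is exceeded with probability at most $\zeta$.

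In coordinates that make $\mu(\cdot\mid P)$ isotropic, F1 bounds the fourth moments of all coordinates by a constant. Chebyshev's inequality then shows that, except with probability $\zeta$, the empirical mean and covariance have Euclidean and Frobenius errors at most $1/10$. In that case the image $\mu'$ of $\mu(\cdot\mid P)$ under $z$ is nearly isotropic. By equation 2.1, the image $\nu'$ of $\nu_0(\cdot\mid P)$ satisfies $\nu'\le\mu'/\eta$.

Since $L\ge1+\sqrt2\ln(e/\eta)$, F1 gives, for every vector $a$,
$$\mu'\big(|a^Tz|>L\|a\|\big)\le\eta.\tag{A.1}$$
Write $H=\{u^Tz>s\}$ with $\|u\|=1$. Both $H$ and its complement have $\mu'$-measure greater than $\eta$. For the complement this follows from $\mu(P\setminus H)\ge\nu_0(P)$. Hence $|s|\le L$ by inequality A.1, and $\nu'(u^Tz\le L)=1$.

By theorem 2, except with probability $\zeta$, the list contains a vector within $\theta$ of $u$. We show below that sparsification increases this distance to at most $3\theta$. In either version, step 3 therefore uses some $v$ with $\|v-u\|\le3\theta$, together with some $b$ with $|b-s|\le1/100$.

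Apply inequality A.1 to $v-u$. Outside a set of $\mu'$-measure at most $\eta$,
$$|(v^Tz-b)-(u^Tz-s)|\le3L\theta+\tfrac1{100}<\tfrac1{20}.$$
Outside that set, the points of $P$ above the slab lie in $H$, and those below it do not. Each of the two error measures in the definition of a good node thus grows by at most $\eta$.

Finally, $v^Tz$ has standard deviation at least $(1-3\theta)/\sqrt2\ge1/2$ under $\mu'$. By F2 the slab has $\mu'$-measure at most $1/5$, so $\mu(P')\le\mu(P)/2$. □

**The sparse approximation.** Under A4, let
$$Q=\mathrm{conv}\{\pm(8B/\eta)\hat\Sigma^{1/2}e_i:\ 1\le i\le D\},\qquad s_0=\lceil CB^2/(\eta^3\theta^2)\rceil.$$
If $s_0\ge D$, we leave the list unchanged. Otherwise we replace each listed $v$ by the result $v'$ of $s_0$ Frank–Wolfe steps, started at zero, for minimizing $\|v-v'\|^2$ over $v'\in Q$. Then $v'=\hat\Sigma^{1/2}a'$ for some $a'$ with at most $s_0$ nonzero entries, so $v'^Tz=a'^T(x-\hat b)$ involves at most $s_0$ features. The standard guarantee (Jaggi, 2013) is
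$$\|v-v'\|^2\le\mathrm{dist}(v,Q)^2+4\,\mathrm{diam}(Q)^2/s_0.\tag{A.2}$$

Consider the situation in lemma 1, where $\mu(P)>\eta$ and $\mu'$ is nearly isotropic. Let $\sigma$ and $\sigma_P$ be the standard deviations of $w^Tx$ under $\mu$ and $\mu(\cdot\mid P)$. By Chebyshev's inequality, $w^Tx$ lies in some interval of length $4\sigma_P$ with $\mu$-probability at least $3\eta/4$. So F2 gives $\sigma_P\ge3\eta\sigma/16$, and
$$\|\hat\Sigma^{1/2}w\|\ge\sigma_P/\sqrt2\ge\eta\sigma/8.$$
As $u=\hat\Sigma^{1/2}w/\|\hat\Sigma^{1/2}w\|$ and $\|w\|_1\le B\sigma$, we obtain $u\in Q$.

Moreover, $\hat\Sigma_{ii}\le2\,\mathrm{Var}_{\mu(\cdot\mid P)}(x_i)\le2/\eta$, so $\mathrm{diam}(Q)\le24B\eta^{-3/2}$. If $\|v-u\|\le\theta$, inequality A.2 gives $\|v-v'\|\le2\theta$. Hence $\|v'-u\|\le3\theta$, as claimed.

**Proof of Theorem 1.** *Candidates.* For each $H_l$, follow good children from the root until a node that is not open is reached. By lemma 1, all $k$ paths can be completed except with probability $3kJ\zeta=1/20$.

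At the last node, put $S_l=U\cup P$ if $\nu_0(P)\le\eta$, and $S_l=U$ otherwise. In the second case $\mu(P\cap H_l)\le\eta$. In both cases, equation 2.1 gives
$$\nu_0(S_l)\le(J+1)\eta,\qquad\mu(H_l\setminus S_l)\le(J+1)\eta.$$
Since $J+1\le2/\sqrt\eta$, we have $r(J+1)\eta\le\eta_1$. By the definition of $\nu_0$, and by A1 and A2,
$$\Pr(y=0,\ X\text{ meets }S_l)\le\eta_1,\qquad\Pr\Big(y=1,\ X\text{ misses }\bigcup_lS_l\Big)\le k\eta_1.\tag{A.3}$$

*Selection.* Apply Hoeffding's inequality and a union bound in step 4. Except with probability $1/20$, every union of at most $K$ candidates has empirical false positive and false negative frequencies within $\eta_1$ of their probabilities. By inequality A.3, the sets $S_1,\dots,S_k$ are then not discarded. The positive bags that they all miss form a fraction at most $(k+1)\eta_1$ of the sample.

Let $f_i$ be the fraction of the sample consisting of positive bags not met after $i$ selections. Some $S_l$ meets a further fraction at least $(f_i-(k+1)\eta_1)/k$. Thus
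$$f_K\le(k+1)\eta_1+(1-1/k)^K\le(k+1)\eta_1+\epsilon/4.$$
The empirical false positive frequency of the selected union is at most $2K\eta_1$. Therefore
$$\mathrm{err}(A,g)\le\epsilon/4+(2K+k+3)\eta_1\le\epsilon/4+6K\eta_1=\epsilon.$$

*Dimension and sparsity.* Each selected set is determined by at most $J$ linear forms, so $d\le KJ$. Under A4, these forms involve at most $KJs_0=B^2(kr/\epsilon)^{O(1)}$ features in all. Every vector in their span is supported on those features, and so is every column of $A$.

*Cost.* Put $\ell=\ln(Dkr/\epsilon)$. Then $R=O(\ell^{5/2})$ and $1/\theta=O(\ell)$. By theorem 2, a node costs $\exp(O(\ell^{10}))$ and has $\exp(O(\ell^7))$ children. The depth is $O(\ell)$, so there are $\exp(O(\ell^8))$ nodes. Steps 4 and 5 are polynomial in the number of nodes and in $Dkr/\epsilon$. □

## Appendix B: Analysis of Algorithm 2

We use the following published results.

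- **(F3)** (Klartag, 2023.) A log-concave probability measure on $\mathbb R^D$ with covariance $\Sigma$ satisfies $\mathrm{Var}\,F\le C\|\Sigma\|\ln D\;\mathbb E\|\nabla F\|^2$. Consequently (Gromov & Milman, 1983), every 1-Lipschitz $F$ satisfies
$$\Pr(|F-\mathbb EF|\ge s)\le C\exp\big(-cs/\sqrt{\|\Sigma\|\ln D}\big).$$
- **(F4)** (Gaussian isoperimetry; Ledoux & Talagrand, 1991.) If $F$ is $\rho$-Lipschitz, then $(F(G)-\mathrm{med}\,F(G))_+$ is stochastically dominated by $\rho\,|\xi|$, where $\xi\sim N(0,1)$.
- **(F5)** (Sudakov's inequality; Ledoux & Talagrand, 1991.) If $v_1,\dots,v_j$ have mutual distances at least $a$, then $\mathbb E\max_iv_i^TG\ge ca\sqrt{\ln j}$.

For a nonempty compact subset $M$ of the unit ball, write
$$h_M(x)=\max\Big(0,\max_{v\in M}v^Tx\Big).$$
This function is convex, positively homogeneous, and 1-Lipschitz.

**Lemma 2.** *If $\mu$ is log-concave and nearly isotropic, and $\mu(h_M\le L)\ge q/2$, then $\mathbb Eh_M(G)\le R$.*

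**Proof of Lemma 2.** Write $h=h_M$. By F3,
$$\mathbb E_\mu h\le L+C\sqrt{\ln D}\,\ln(e/q).\tag{B.1}$$
We compare $\mathbb E_\mu h$ with $\mathbb Eh(G)$ by stochastic localization (Eldan, 2013; Lee & Vempala, 2017).

Let $x\sim\mu$, and let $Z_t$ be an independent Brownian motion. The conditional law $\mu_t$ of $x$ given $(sx+Z_s)_{s\le t}$ is log-concave. For a Brownian motion $W$ in this filtration, its mean $a_t$ and covariance $\Sigma_t$ satisfy
$$da_t=\Sigma_t\,dW_t,\qquad d\Sigma_t=\sum_iV_{i,t}\,dW_{i,t}-\Sigma_t^2\,dt,$$
where $V_{i,t}=\mathbb E_{\mu_t}[\bar x_i\,\bar x\bar x^T]$ and $\bar x=x-a_t$. Let $\tau$ be the first time at which $\|\Sigma_t-\Sigma_0\|\ge1/4$. Up to time $\tau$ we have $I/4\preceq\Sigma_t\preceq3I$.

*The stopping time is rarely small.* For a unit vector $u$ and $t\le\tau$, put $V=\mathbb E_{\mu_t}[(u^T\bar x)\bar x\bar x^T]$. Then $u^T(\sum_iV_{i,t}^2)u=\|V\|_F^2$. By Cauchy–Schwarz and F3,
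$$\|V\|_F^2=\mathbb E_{\mu_t}[(u^T\bar x)\,\bar x^TV\bar x]\le\sqrt3\,\mathrm{Var}_{\mu_t}(\bar x^TV\bar x)^{1/2}\le C\sqrt{\ln D}\,\|V\|_F.$$
Thus $\|\sum_iV_{i,t}^2\|\le\omega:=C\ln D$.

Let $\Xi_t=\int_0^{t\wedge\tau}\sum_iV_{i,s}\,dW_{i,s}$. For symmetric matrices, the second derivative of $\mathrm{tr}\exp$ at $\Xi$ in direction $V$ is at most $\mathrm{tr}(e^\Xi V^2)$. By Itô's formula, $e^{-\beta^2\omega t/2}\,\mathrm{tr}\,e^{\beta\Xi_t}$ is therefore a supermartingale for each real $\beta$. The maximal inequality, optimized in $\beta$, gives
$$\Pr\Big(\sup_{t\le T}\|\Xi_t\|\ge\tfrac18\Big)\le2D\exp\Big(-\frac1{128\,\omega T}\Big).$$
Choose $T=c/\ln^2D$ with $c$ so small that this bound is at most $1/D$ and $9T\le1/8$. The drift of $\Sigma_t$ up to time $T\wedge\tau$ has norm at most $1/8$. Hence $\Pr(\tau\le T)\le1/D$.

*Comparison.* Put $\Phi(t,a)=\mathbb Eh(a+\frac14\sqrt{T-t}\,G)$. This function is convex and 1-Lipschitz in $a$, and $\partial_t\Phi+\frac1{32}\Delta\Phi=0$ for $t<T$. Before $T\wedge\tau$, the drift of $\Phi(t,a_t)$ is
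$$\tfrac12\mathrm{tr}\big((\Sigma_t^2-\tfrac1{16}I)\nabla^2\Phi\big)\ge0.$$
Optional stopping and Jensen's inequality give
$$\Phi(0,a_0)\le\mathbb E\Phi(T\wedge\tau,a_{T\wedge\tau})\le\mathbb Eh(a_{T\wedge\tau})+\tfrac14\sqrt{TD}\,\Pr(\tau<T)\le\mathbb E_\mu h+1.$$
Since $\|a_0\|\le1$, the left side is at least $\frac14\sqrt T\,\mathbb Eh(G)-1$. So $\mathbb Eh(G)\le C\ln D\,(\mathbb E_\mu h+2)$, and inequality B.1 finishes the proof. □

For a solution of system 2.2, consider its set of reweighted means,
$$M=\big\{\tilde{\mathbb E}[wp^2]:\ \deg p\le m,\ \tilde{\mathbb E}p^2=1\big\}.$$
It is compact, being a continuous image of the unit sphere of $\mathcal H$. For $v=\tilde{\mathbb E}[wp^2]\in M$ and a unit vector $u$,
$$(u^Tv)^2\le\tilde{\mathbb E}[(u^Tw)^2p^2]\le\tilde{\mathbb E}[\|w\|^2p^2]\le1.$$
So $M$ lies in the unit ball. The linear constraints in system 2.2 give
$$v^Tx_i\le L\quad(i\le N),\qquad v^Tv'\le1-7\delta\quad(v'\in\mathcal L),\qquad\text{for all }v\in M.\tag{B.2}$$

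The next lemma is the central step: if $M$ has small Gaussian width, then it contains a nearly unit vector that is easy to find.

**Lemma 3.** *If $\mathbb Eh_M(G)\le R$, then $\Pr(\|v(G)\|>1-3\delta)\ge(\delta/5)^{4m}$.*

**Proof of Lemma 3.** In this proof, $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable. Put
$$Y=\|T_G\|=\max_{v\in M}|v^TG|=|v(G)^TG|.$$
Let $\gamma=\|\xi\|_{2m}$ for $\xi\sim N(0,1)$. Since $\gamma^{2m}=(2m-1)!!\ge(m/e)^m$, we have $\gamma\ge\sqrt m/2$. Taking $C_2\ge64$ ensures $4R\le\delta\gamma$.

On polynomials of degree less than $m$, the operator $T_G$ is multiplication by $G^Tw$. Hence $T_G^m1=(G^Tw)^m$ and $Y^{2m}\ge\tilde{\mathbb E}(G^Tw)^{2m}$. Averaging over $G$ gives
$$\mathbb EY^{2m}\ge\gamma^{2m}\,\tilde{\mathbb E}\|w\|^{2m}\ge\big((1-\delta)\gamma\big)^{2m}.\tag{B.3}$$

Let $Y_0$ be the supremum of $|v^TG|$ over $v\in M$ with $\|v\|\le1-3\delta$, or zero if there is no such $v$. We have $Y_0\le Y\le h_M(G)+h_M(-G)$, so both $Y_0$ and $Y$ have median at most $4R$. As functions of $G$, they are Lipschitz with constants $1-3\delta$ and 1. By F4,
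$$\|Y_0\|_{2m}\le4R+(1-3\delta)\gamma\le(1-2\delta)\gamma,\qquad\|Y\|_{4m}\le4R+2\sqrt m\le5\gamma.$$

Let $E$ be the event $\|v(G)\|>1-3\delta$. Outside $E$ we have $Y=Y_0$. Inequality B.3, the triangle inequality, and Hölder's inequality yield
$$\delta\gamma\le\|Y\mathbf 1_E\|_{2m}\le\|Y\|_{4m}\Pr(E)^{1/(4m)}\le5\gamma\Pr(E)^{1/(4m)}.\qquad\square$$

**Lemma 4.** *Suppose that $\|x_i\|\le N$ for all $i$, and that $\mathcal L$ consists of at most $n$ vectors in the unit ball. Suppose that a unit vector $u$ satisfies $u^Tx_i\le L$ for all $i$, and $\|u-v\|>\theta$ for all $v\in\mathcal L$. Then the ellipsoid method finds an exact solution of system 2.2 within $N^{O(1)}$ iterations.*

**Proof of Lemma 4.** Use the nonconstant moments $\tilde{\mathbb E}w^\alpha$ as coordinates. There are $N^{O(1)}$ of them. The constraint $1-\|w\|^2$ gives $\tilde{\mathbb E}w^{2\alpha}\le1$ for $|\alpha|\le m+1$, by induction on $|\alpha|$. By Cauchy–Schwarz, all coordinates of a solution lie in $[-1,1]$.

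For $v\in\mathcal L$ we have $u^Tv<1-\theta^2/2=1-8\delta$. Consider the cube with center $(1-\delta/2)u$ and half-side $\rho=\delta/(16N\sqrt D)$. On this cube, every constraint polynomial $f$ is at least $\delta/4$, and $\|w\|\ge1-3\delta/4$.

Let $\tilde{\mathbb E}$ be the expectation under the uniform distribution on the cube. Each product Legendre polynomial of degree at most $m+1$ that is orthonormal for this distribution has monomial coefficients of total size at most $(C/\rho)^{m+1}$. Expanding in this basis shows that $\tilde{\mathbb E}p^2\ge N^{-O(m)}$ whenever $\deg p\le m+1$ and $p$ has a unit coefficient vector.

All inequalities of system 2.2 thus hold with slack $N^{-O(m)}$, and their coefficients are of size $N^{O(1)}$. The feasible set therefore contains a ball of radius $N^{-O(m)}$. Eigendecompositions provide a separation oracle, and $m\le N$. The standard volume bound for the ellipsoid method (Grötschel, Lovász, & Schrijver, 1988) proves the claim. □

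**Proof of Theorem 2.** The bounds on time and list size follow from the limits imposed in steps 1 to 3. It remains to prove correctness.

*The sample.* Let $\mathcal K$ be the family of sets
$$\Big\{x:\ S_0+\sum_{i=1}^Dx^{(i)}S_i\succeq0\Big\},$$
where the $S_i$ are symmetric $n\times n$ matrices and the $x^{(i)}$ are the coordinates of $x$. Smaller matrices are included by padding with zeros.

A symmetric matrix is positive semidefinite exactly when the $n$ elementary symmetric functions of its eigenvalues are nonnegative. Membership in a set of $\mathcal K$ is therefore decided by $n$ polynomial inequalities of degree at most $n$ in at most $n^3$ parameters. A class defined by $s$ polynomial inequalities of degree $a$ in $b$ parameters has VC dimension $O(b\log(2as))$ (Goldberg & Jerrum, 1995). So $\mathcal K$ has VC dimension $O(n^3\log n)$.

A sample of size $O(\mathrm{VCdim}+\log(1/\zeta))$ meets the complement of every set of the class whose measure is less than $1/2$, except with probability $\zeta/3$ (Blumer et al., 1989). Outside this exceptional event,
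$$S\in\mathcal K,\ \ x_1,\dots,x_N\in S\quad\Longrightarrow\quad\nu(S)\ge\tfrac12\quad\Longrightarrow\quad\mu(S)\ge\tfrac q2.\tag{B.4}$$

Also, $\mathbb E_\nu\|x\|^2\le(2D+1)/q\le n^2$. By Markov's inequality, all $\|x_i\|\le N$ except with probability $\zeta/3$. Almost surely, all $x_i$ lie in the support of $\nu$. Fix a sample with these three properties.

*Step 2 succeeds.* For any solution of system 2.2,
$$\{h_M\le L\}=\big\{x:\ \tilde{\mathbb E}[(L-x^Tw)p^2]\ge0\text{ whenever }\deg p\le m\big\}.$$
This set belongs to $\mathcal K$, because the space of such $p$ has dimension at most $n$. It contains the sample. By implication B.4 and lemma 2, $\mathbb Eh_M(G)\le R$.

By lemma 3, each execution of step 2 fails with probability at most $\zeta/(3n)$. There are at most $n$ executions, so all of them succeed except with probability $\zeta/3$.

*The size limit is never reached.* By inequality B.2, two distinct listed vectors satisfy
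$$\|v-v'\|^2\ge2(1-3\delta)^2-2(1-7\delta)\ge2\delta.$$
Since $|\mathcal L|\le n$, the polyhedron $\{h_{\mathcal L}\le L\}$ belongs to $\mathcal K$, with diagonal matrices. It contains the sample, again by inequality B.2. Implication B.4, lemma 2, and F5 give
$$c\sqrt{2\delta\ln|\mathcal L|}\le R.$$
For sufficiently large $C_1$, this means $|\mathcal L|<n_1$.

*Completeness.* With probability at least $1-\zeta$, the algorithm therefore stops because step 1 finds no solution. Let $u$ be a unit vector with $\nu(u^Tx\le L)=1$. This closed halfspace contains the support of $\nu$, and hence the sample. By lemma 4, some listed vector is within distance $\theta$ of $u$. □
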